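# Which Curves Are Total Variation Isoperimetric Profiles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation (TV) isoperimetric profile summarizes a shape by a convex curve. We ask which curves arise from planar shapes, and we characterize their strictly convex pieces completely. The main condition is an inequality of third order: a length computed from the first two derivatives of the curve, its *width*, can never increase. This holds for every region bounded by finitely many Jordan curves, whatever its necks and holes. Conversely, every strictly convex curve with nonincreasing width and admissible initial values is realized by an explicit union of disks. We also determine all limits of profiles. Limits can violate the width condition, but a smooth violation forces the number of holes to tend to infinity.

## 1. Introduction and Motivation.

The isoperimetric inequality says exactly which pairs of numbers are the area and perimeter of a planar shape. DeFord, Lavenant, Schutzman, and Solomon [6] proposed replacing this pair by a curve, the *TV profile* $I^{\mathrm{TV}}_\Omega$, as a multiscale measure of compactness for voting districts. It is the lower convex envelope of the *isoperimetric profile* $I_\Omega(t)$, the least perimeter of a subset of $\Omega$ with area $t$.

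In this article, we ask what takes the place of the isoperimetric inequality: given a curve, is there a shape that produces it? Two restrictions follow from [6]. The curve is convex, and it begins with a straight segment that extends to the area of a Cheeger set. We show that every such curve can be approximated by profiles, but that actual profiles obey a further law.

### 1.1. Mathematical Overview.

Consider a circular arc that bulges through an opening of width $w$. Its length is a function of the area it cuts off, and $w$ can be recovered from the first two derivatives of this function. Applied to any increasing convex function $G$, the same formula gives

$$(1.1)\qquad w_G=\frac{2\sin\theta}{G'},\qquad\text{where}\quad \tan\theta-\theta=\frac{(G')^3}{2G''},\quad 0<\theta\le\frac\pi2 .$$

Our main result, Theorem 3.1, states that a strictly convex curve is part of a TV profile if and only if its slope is locally Lipschitz, $w_G$ is nonincreasing, and two explicit inequalities hold at its left endpoint. For smooth $G$ with $G''>0$, monotonicity of $w_G$ reads

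$$(1.2)\qquad \frac{G'G'''}{(G'')^2}\ \ge\ 3-\frac{\tan^3\theta}{\tan\theta-\theta}.$$

An optimal subset may have infinitely many free boundary arcs, which slide, split, and vanish as it grows. We show that together they act like a single arc in a narrowing passage, provided that no two of them merge. We then show that every merge leaves a straight segment in the profile.

### 1.2. Related Work.

Optimal subsets of planar convex bodies are described in [14], and recent work on profiles and their curvature in the convex case includes [7, 8]. For convex bodies, a third-order inequality can also be extracted from the classical concavity of the perimeter of inner parallel sets.

The closest results are those of Leonardi and Saracco [11, 12]. They describe the optimal subsets of Jordan domains without necks, and prove that $I_\Omega$ is then convex beyond the area of the largest inscribed disk and that $I_\Omega^2$ is convex. Our necessary condition is of one order higher and needs no hypothesis on necks. Our converse uses their theorem to identify the profile of the shape we construct. That shape is a union of disks along a medial axis, as in the algorithm of Zhang, DeFord, and Solomon [15], who observed that the slope of the resulting curve is the reciprocal of the current radius.

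Grimaldi and Pansu [9] prescribe isoperimetric profiles of surfaces of revolution by choosing the metric. We are not aware of earlier work on the inverse problem for Euclidean regions.

## 2. Background and Preliminaries.

### 2.1. Regions and Minimizers.

A *region* is an open set $\Omega\subset\mathbb R^2$ of finite area that is the interior of a compact topological surface with boundary in $\mathbb R^2\cup\{\infty\}$. Thus $\Omega$ is bounded by finitely many disjoint Jordan curves, which may be fractal. Its *number of holes* is its first Betti number.

We write $|E|$ for area and $P(E)=\mathrm{TV}[\mathbb 1_E]$ for perimeter. The TV profile is

$$F(t)=I_\Omega^{\mathrm{TV}}(t):=\min\Big\{\mathrm{TV}[f]\ :\ 0\le f\le \mathbb 1_\Omega,\ \int f=t\Big\}.$$

By [6, Proposition 3.5], its Legendre transform is

$$F^*(\lambda)=-\min_{E\subseteq\Omega}\Phi_\lambda(E),\qquad \Phi_\lambda(E):=P(E)-\lambda|E|.$$

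We use three standard facts. See [1, 2] and [11, Propositions 3.1 and 3.2] for the first two, and [13, Chapters 21 and 26] for the third. Their proofs need only that $\Omega$ is open with finite area.

- **(M1)** $\Phi_\lambda$ has a largest minimizer $E_\lambda$, which increases with $\lambda$. Its area $v(\lambda):=|E_\lambda|$ is the right derivative of $F^*$, and $P(E_\lambda)=F(v(\lambda))$.
- **(M2)** We may take $E_\lambda$ open. Then $\Gamma_\lambda:=\Omega\cap\partial E_\lambda$ is a disjoint union, locally finite in $\Omega$, of *free arcs*. Each is a circular arc of curvature $\lambda$, at most a semicircle, with endpoints on $\partial\Omega$. Locally, $E_\lambda$ occupies exactly its inner side.
- **(M3)** Suppose $s\to\lambda$ and $v(s)\to v(\lambda)$. Then each point of $\Omega\setminus\Gamma_\lambda$ has a neighborhood in which eventually $E_s=E_\lambda$. Each compact subarc of $\Gamma_\lambda$ has a tubular neighborhood that eventually meets $\Gamma_s$ in a single arc, and these arcs converge in $C^1$.

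For $\lambda<\mu$, a common point of $\Gamma_\lambda$ and $\Gamma_\mu$ would be a tangency at which the inner curve has the smaller curvature. This is impossible, so

$$(2.1)\qquad \Gamma_\lambda\subset E_\mu\quad\text{whenever }\lambda<\mu .$$

Applying the isoperimetric inequality to level sets also gives

$$(2.2)\qquad \mathrm{TV}[f]\ge 2\Big(\pi\int f\Big)^{1/2}\quad\text{for integer-valued } f \text{ with } \int f\ge0 .$$

### 2.2. Circular Caps.

Take an arc of curvature $s$ with a chord of length $\ell\le 2/s$, no larger than a semicircle, and put $\theta=\arcsin(s\ell/2)$. Its length is $L(\ell,s)=2\theta/s$. The *cap* between arc and chord has area $A(\ell,s)=(\theta-\sin\theta\cos\theta)/s^2$. Since $\partial_s\theta=\tan\theta/s$,

$$(2.3)\qquad \partial_sA=T(\ell,s):=\frac{2(\tan\theta-\theta)}{s^3},\qquad \partial_sL=s\,T(\ell,s).$$

As $\ell$ runs over $[0,2/s]$, $T(\ell,s)$ increases from $0$ to $+\infty$. Our first lemma compares several arcs with a single one.

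**Lemma 2.1.** *Let $\ell_i\le2/\lambda$ be summable, and define $\omega\in[0,2/\lambda]$ by $T(\omega,\lambda)=\sum_iT(\ell_i,\lambda)$. Then $\sum_iT(\ell_i,s)\le T(\omega,s)$ for $\lambda<s<2/\omega$, and the reverse inequality holds for $s<\lambda$.*

*Proof.* With $u=\tan\theta$, we compute

$$(2.4)\qquad s\,\partial_s\log T=\frac{u^3}{u-\arctan u}-3=\Big(\int_0^1\frac{x^2\,dx}{1+u^2x^2}\Big)^{-1}-3 .$$

This is nonnegative and increases with $\ell$. Since $\ell_i\le\omega$, each ratio $T(\ell_i,s)/T(\omega,s)$ is nonincreasing in $s$. This proves the lemma when the defining sum is finite. If it is infinite, summability forces $\ell_i=2/\lambda=\omega$ for some $i$, and the claim is immediate. ∎

The second lemma is a form of Dido's inequality. For $c\mu<2$, define

$$\eta(c,\mu):=\pi/\mu^2-2A(c,\mu)>0 .$$

This quantity is nonincreasing in both variables.

**Lemma 2.2.** *Let $\gamma$ be the arc of a cap with chord $\ell$ and curvature $\lambda$, and let $\lambda<\mu<2/\ell$. Suppose that a set $D$ occupies exactly the outer side of $\gamma$ near each interior point of $\gamma$, and that $|D|\le\eta(\ell,\mu)$. Then*

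$$\Phi_\mu(D)-2L(\ell,\lambda)\ \ge\ -\int_\lambda^\mu(\mu-s)\,T(\ell,s)\,ds .$$

*Proof.* Let $\Lambda(x)$ be the length of the circular arc, possibly larger than a semicircle, that has chord $\ell$ and cuts off area $x$. Put $x=A(\ell,\lambda)+|D|$. Let $S$ be the cap of $\gamma$. On the other side of the chord, let $S'$ be the circular segment that completes the segment of area $x$ to a disk.

In $\mathbb 1_D+\mathbb 1_S+\mathbb 1_{S'}$, the jumps along $\gamma$ and along the chord cancel. The integral of this function is the area of the disk, so (2.2) gives $P(D)-L(\ell,\lambda)\ge\Lambda(x)$.

The derivative $\Lambda'$ is the curvature of the arc. It is less than $\mu$ up to area $A(\ell,\mu)$, and at least $\mu$ from there up to area $\pi/\mu^2-A(\ell,\mu)$, which is at least $x$. Hence $\Lambda(x)-\mu x\ge L(\ell,\mu)-\mu A(\ell,\mu)$. The claim now follows from (2.3). ∎

## 3. The Width of a Profile.

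### 3.1. Definition and main theorem.

Let $G$ be convex with positive slope. At almost every point, its *width* $w_G$ is defined by

$$\boxed{\,T(w_G,G')=1/G''\,}$$

which restates (1.1). In particular, $w_G=2/G'$ where $G''=0$. We call the width nonincreasing if it agrees almost everywhere with a nonincreasing function, which we then take to be right-continuous.

**Theorem 3.1.** *Let $0<a<b<\infty$, and let $G:[a,b)\to\mathbb R$ be continuous and strictly convex. The following are equivalent.*

*(i) $G=I^{\mathrm{TV}}_\Omega$ on $[a,b)$ for some region $\Omega$.*

*(ii) $G=I^{\mathrm{TV}}_\Omega=I_\Omega$ on $[a,b)$ for a simply connected region $\Omega$ of area $b$ that is a union of disks centered on a line.*

*(iii) $G'$ is positive and locally Lipschitz on $[a,b)$, the width $w_G$ is nonincreasing, and the initial values $\lambda_0=G'(a)$ and $w_0=w_G(a)$ satisfy*

$$(3.1)\qquad \min_{0<\kappa\le\lambda_0}p(\kappa)\le G(a)\le\lambda_0a,\qquad p(\kappa):=\kappa a+\frac\pi\kappa+\int_\kappa^{\lambda_0}(s-\kappa)\,T(w_0,s)\,ds .$$

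Without the integral term, the left inequality in (3.1) would be the classical $2\sqrt{\pi a}\le G(a)$. The right inequality is forced by convexity and $I_\Omega^{\mathrm{TV}}(0)=0$.

Clearly (ii) implies (i). We prove that (i) implies (iii) in this section, and that (iii) implies (ii) in §4.

### 3.2. Two comparisons.

Fix a region $\Omega$. Let $\ell_i$ be the chords of the free arcs of $E_\lambda$, which are summable because $P(E_\lambda)<\infty$. Define $\omega(\lambda)\in[0,2/\lambda]$ by

$$T(\omega(\lambda),\lambda)=\sum_iT(\ell_i,\lambda).$$

This will turn out to be the width. To compare $\Omega$ with a single opening of size $c$, set

$$g_c(\lambda):=F^*(\lambda)-\int_0^\lambda A(c,s)\,ds,\qquad 0<\lambda<2/c .$$

The right derivative of $g_c$ is $g_c'=v-A(c,\cdot)$. By (2.3), the height of $g_c$ at $\mu$ above its right tangent at $\lambda$ is

$$(3.2)\qquad \Delta_c(\lambda,\mu):=F^*(\mu)+\Phi_\mu(E_\lambda)-\int_\lambda^\mu(\mu-s)\,T(c,s)\,ds .$$

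Our first comparison is a second variation argument, of the kind used for profiles by Bavard and Pansu [3].

**Proposition 3.2.** *If $\omega(\lambda)>c$, then $\Delta_c(\lambda,\mu)>0$ for all $\mu\ne\lambda$ close to $\lambda$.*

*Proof.* Choose compact subarcs of finitely many free arcs, with chords $\ell_i'$, so that $\sum_i T(\ell_i',s)>T(c,s)$ for $s$ near $\lambda$. Replace them by arcs of curvature $\mu$ with the same endpoints. For $\mu$ near $\lambda$, this produces a set $E\subseteq\Omega$, and (2.3) gives

$$F^*(\mu)\ge-\Phi_\mu(E)=-\Phi_\mu(E_\lambda)+\int_\lambda^\mu(\mu-s)\sum_iT(\ell_i',s)\,ds .\qquad∎$$

The opposite comparison depends on topology. For $\lambda<\mu$, (2.1) shows that each free arc of $E_\lambda$ borders exactly one component of $E_\mu\setminus\overline{E_\lambda}$. We say that the pair $(\lambda,\mu)$ *merges* if two different arcs border the same component.

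**Proposition 3.3.** *Suppose that $(\lambda,\mu)$ does not merge, that $\omega(\lambda)\le c<2/\mu$, and that $v(\mu)-v(\lambda)\le\eta(c,\mu)$. Then $\Delta_c(\lambda,\mu)\le0$, with strict inequality if $\omega(\lambda)<c$.*

*Proof.* Let $D_1,D_2,\dots$ be the components of $E_\mu\setminus\overline{E_\lambda}$. Let $\gamma_j$ be the free arc bordering $D_j$ and $\ell_j$ its chord. If there is no such arc, set $\gamma_j=\emptyset$ and $\ell_j=0$.

Each $D_j$ is a component of $E_\mu\setminus\gamma_j$. By Lemma A.1, away from $\gamma_j$ and a finite set, $D_j$ is locally either empty or all of $E_\mu$. Removing the components one at a time therefore gives

$$P(E_\mu)=P\Big(E_\mu\setminus\bigcup_{j\le k}D_j\Big)+\sum_{j\le k}\big(P(D_j)-2L(\ell_j,\lambda)\big).$$

Letting $k\to\infty$ and using lower semicontinuity of perimeter,

$$-F^*(\mu)=\Phi_\mu(E_\mu)\ge\Phi_\mu(E_\lambda)+\sum_j\big(\Phi_\mu(D_j)-2L(\ell_j,\lambda)\big).$$

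Terms with $\ell_j=0$ are nonnegative by (2.2), since $|D_j|\le\pi/\mu^2$. Lemma 2.2 applies to the others, since $\ell_j\le c$. By Lemma 2.1, the sum is at least $-\int_\lambda^\mu(\mu-s)T(\omega(\lambda),s)\,ds$. Now compare with (3.2). ∎

### 3.3. Monotonicity.

We combine the two comparisons in a form that requires no regularity of $\omega$. Say that a function $g$ *zigzags* on an interval if, for some affine function $l$, the difference $g-l$ takes the strict signs $-,+,-,+$ at points $x_1<x_2<x_3<x_4$ of that interval.

**Lemma 3.4.** *Suppose that no pair in $[\alpha,\beta]$ merges, that $c\beta<2$, and that $v(\beta)-v(\alpha)\le\eta(c,\beta)$. Then $g_c$ does not zigzag on $[\alpha,\beta]$.*

*Proof.* Suppose it does. Rotate $l$ about $(x_4,l(x_4))$, raising it on the left, until it first dominates $g_c$ on $[x_1,x_3]$. The new line touches $g_c$ at some $x_0\in(x_1,x_3)$. Since $g_c$ is a convex function minus a smooth one, it is differentiable at $x_0$, with this line as its tangent.

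Proposition 3.2 forces $\omega(x_0)\le c$. Proposition 3.3, applied to $(x_0,x_4)$, then gives $g_c(x_4)\le l(x_4)$, a contradiction. ∎

We will produce zigzags with the following criterion.

**(Z)** *If $g\in C^1[\alpha,\beta]$ and $\min g'<\min\{g'(\alpha),g'(\beta)\}$, then $g$ zigzags on $[\alpha,\beta]$.*

Indeed, the tangent at a minimum point of $g'$ passes strictly above the graph at $\alpha$ and strictly below it at $\beta$. Increasing its slope slightly about the point of tangency creates the two middle signs.

**Proposition 3.5.** *Suppose $F=I_\Omega^{\mathrm{TV}}$ is finite and strictly convex on $[a,b)$, and let $J=[F'(a+),F'(b-))$. Then $\omega$ is positive and nonincreasing on $J$. The restriction of $F$ to $[a,b)$ has a locally Lipschitz derivative, and $w_F=\omega\circ F'$ outside a countable set.*

*Proof.* By strict convexity, $v$ maps $J$ continuously onto $[a,b)$. Hence no pair in $J$ merges, by Lemma B.1.

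Suppose that $\omega(\alpha)<\omega(\beta)$ for some $\alpha<\beta$ in $J$. Fix $c_1$ strictly between these values, so that $c_1\beta<2$. Divide $[\alpha,\beta]$ into finitely many intervals on which $v$ increases by less than $\eta(c_1,\beta)$. Choose $c\in(\omega(\alpha),c_1)$ different from the values of $\omega$ at the division points. One of the intervals, which we rename $[\alpha,\beta]$, satisfies

$$(3.3)\qquad \omega(\alpha)<c<\omega(\beta),\qquad v(\beta)-v(\alpha)<\eta(c,\beta).$$

By Proposition 3.3, $g_c'$ takes a value below $g_c'(\alpha)$ in $(\alpha,\beta)$. By Proposition 3.2, there are points $\beta'>\beta$ arbitrarily close to $\beta$ with $g_c'(\beta')>g_c'(\beta)$. So $g_c$ zigzags on $[\alpha,\beta']$ by (Z), contradicting Lemma 3.4. Thus $\omega$ is nonincreasing.

Now take $\lambda<\mu$ in $J$. If $c<\omega(\mu)$, Proposition 3.2 shows that no line touches $g_c$ from above in $(\lambda,\mu)$, so $g_c$ is convex there. If $\omega(\lambda)<c<2/\mu$, Proposition 3.3 shows likewise that $g_c$ is concave there. Letting $c$ tend to $\omega(\mu)$ and to $\omega(\lambda)$, respectively, gives

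$$(3.4)\qquad \int_\lambda^\mu T(\omega(\mu),s)\,ds\ \le\ v(\mu)-v(\lambda)\ \le\ \int_\lambda^\mu T(\omega(\lambda),s)\,ds,$$

where the upper bound requires $\mu\,\omega(\lambda)<2$.

If $\omega(\lambda)=0$, the upper bound makes $v$ constant from $\lambda$ on, which is impossible. The lower bound then shows that $v$ has a locally Lipschitz inverse, namely $F'$. At each continuity point of $\omega$, (3.4) gives $v'(\lambda)=T(\omega(\lambda),\lambda)$, possibly infinite. Since $v'=1/F''$, this is the definition of the width. ∎

### 3.4. Isoperimetric inequality.

To finish the proof that (i) implies (iii), it remains to establish the left inequality in (3.1).

**Proposition 3.6.** *In the setting of Proposition 3.5, $F(a)\ge p(\kappa)$ for some $\kappa\in(0,\lambda_0)$.*

*Proof.* The set $E=E_{\lambda_0}$ has area $a$ and perimeter $F(a)$. From $2\sqrt{\pi a}\le F(a)\le\lambda_0a$, we get $a>\pi/\lambda_0^2$. Let $\ell_i$ be the chords of its free arcs, and put $\mathcal T(s)=\sum_iT(\ell_i,s)$. By the intermediate value theorem, some $\kappa\in(0,\lambda_0)$ satisfies

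$$a=\frac\pi{\kappa^2}+\int_\kappa^{\lambda_0}\mathcal T(s)\,ds .$$

Let $S_i$ be the cap of the $i$th free arc, and let $S_i'\subset S_i$ be the cap of curvature $\kappa$ on the same chord. The function $f=\mathbb 1_E-\sum_i\mathbb 1_{S_i\setminus S_i'}$ is integer-valued. By (2.3),

$$\int f=\frac{\pi}{\kappa^2},\qquad \mathrm{TV}[f]\le F(a)-\int_\kappa^{\lambda_0}s\,\mathcal T(s)\,ds .$$

Hence (2.2) gives

$$F(a)\ge\frac{2\pi}\kappa+\int_\kappa^{\lambda_0}s\,\mathcal T(s)\,ds=\kappa a+\frac\pi\kappa+\int_\kappa^{\lambda_0}(s-\kappa)\,\mathcal T(s)\,ds .$$

Finally, $\mathcal T(s)\ge T(\omega(\lambda_0),s)\ge T(w_0,s)$, by Lemma 2.1 and the monotonicity of $\omega$. ∎

## 4. Realization by Horns.

We now construct a shape from a curve. A domain has *no necks* if any two disks of equal radius inside it can be moved continuously onto each other inside it. Let $O(\rho)$ be the union of all open disks of radius $\rho$ in the domain. We need the following part of [12, Theorems 2.3 and 2.4].

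**Theorem 4.1 (Leonardi–Saracco).** *Let $\Omega$ be a bounded Jordan domain with $|\partial\Omega|=0$, no necks, and inradius $R$. For each $t\in[\pi R^2,|\Omega|)$, there is $\kappa\ge1/R$ such that the least-perimeter subsets of area $t$ minimize $\Phi_\kappa$ among subsets of area at least $\pi/\kappa^2$. Every such minimizer lies in $O(1/\kappa)$ and contains $O(\rho)$ for all $\rho>1/\kappa$.*

### 4.1. Construction.

Monotonicity of the width ensures that every disk in the following family reaches the boundary of the union.

**Proposition 4.2.** *Let $t_1=\pi R^2<b$, and let $I\in C^1(0,b)$ equal $2\sqrt{\pi t}$ on $[0,t_1]$. Suppose that on $[t_1,b)$ the function $I$ is convex, $I'$ is locally Lipschitz, and the width $w=w_I$ is nonincreasing. Put*

$$r=\frac1{I'},\qquad \theta=\arcsin\frac w{2r},\qquad \xi(t)=\int_{t_1}^t\frac{du}{2r(\sin\theta-\theta\cos\theta)} .$$

*Let $B_t$ be the open disk with center $(\xi(t),0)$ and radius $r(t)$. Then the* horn *$\Omega=\bigcup_{t_1\le t<b}B_t$ is a simply connected region of area $b$, and $I_\Omega=I$ on $[0,b)$.*

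*Proof.* The width is positive almost everywhere and monotone, so $\theta$ is locally bounded away from zero. Thus $\xi$ is locally bi-Lipschitz, and we may use it as the parameter. By (1.1), $dr/d\xi=-\cos\theta$.

*Step 1: the chords move forward.* Put $q=r\cos\theta=(r^2-w^2/4)^{1/2}$ and $X=\xi+q$. Since $w$ is nonincreasing, for $\xi<\xi_2$ we have

$$q(\xi)^2\le q(\xi_2)^2+r(\xi)^2-r(\xi_2)^2=q(\xi_2)^2+2\int_\xi^{\xi_2}q=:Q(\xi)^2 .$$

Wherever $Q>0$, we have $|Q'|=q/Q\le1$ almost everywhere. Therefore $q(\xi)\le q(\xi_2)+\xi_2-\xi$, which says that $X$ is nondecreasing.

*Step 2: the horn is swept out by arcs.* For a point $(x,y)$, the function

$$k(\xi)=(x-\xi)^2+y^2-r(\xi)^2$$

has right derivative $2(X(\xi)-x)$, so it is convex. The point lies in $\Omega$ exactly when $k$ takes a negative value. If it lies in $\Omega\setminus B_{t_1}$, there is a unique parameter at which $k=0$ and $x>X$.

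Consequently, $\Omega\setminus B_{t_1}$ is the disjoint union of the arcs $\gamma_t=\partial B_t\cap\{x>X(t)\}$. The endpoints $(X,\pm w/2)$ of these arcs lie outside $\Omega$, because for them $k$ has minimum zero.

The arcs sweep out area at the rate

$$\int_{-\theta}^\theta(\dot\xi\cos\phi+\dot r)\,r\,d\phi=2r\dot\xi(\sin\theta-\theta\cos\theta)=1,$$

where dots denote $t$-derivatives. So $\Omega_t:=\bigcup_{u\le t}B_u$ has area $t$, and $|\Omega|=b$. Moreover, $\Omega\setminus\Omega_t\subset\{x>X(t)\}$.

We can write $\Omega=\{y^2<U(x)\}$ with $U(x)=\sup_\xi\,(r^2-(x-\xi)^2)$. The function $U$ is continuous because $U+x^2$ is finite and convex, and it is positive exactly on an interval. Hence $\Omega$ is a simply connected region with $|\partial\Omega|=0$.

*Step 3: inscribed disks.* Assume for now that $\xi$ is bounded. Any disk in $\Omega$ can slide vertically within $\Omega$ until its center is on the axis. Along the axis, the distance to $\partial\Omega$ increases up to the origin, equals $r(\xi)$ at $(\xi,0)$ by Step 2, and decreases beyond the last center. Thus $\Omega$ has no necks and has inradius $R$.

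For $\rho\le\inf r$, we have $O(\rho)=\Omega$. For $\inf r<\rho\le R$, let $t$ be the largest parameter with $r(t)=\rho$. Clearly $\Omega_t\subseteq O(\rho)$.

Conversely, take a disk of radius $\rho$ in $\Omega$. Its center lies in $\{x\le\xi(t)\}$. Its part in $\{x\le X(t)\}$ lies in $\Omega_t$ by Step 2. The rest is a cap of radius $\rho$ whose chord lies in the chord of $\gamma_t$, so it lies in $B_t$. Hence $O(\rho)=\Omega_t$, and

$$|O(\rho)|=\sup\{t:r(t)\ge\rho\}\qquad\text{for }0<\rho\le R.$$

*Step 4: the profile.* Comparing areas in Theorem 4.1 now gives $\kappa=1/r(t)=I'(t)$. The minimality in that theorem yields

$$I_\Omega(u)\ge I_\Omega(t)+I'(t)(u-t)\qquad\text{for all }t,u\in[t_1,b).$$

So $I_\Omega'=I'$ on this interval. The two functions agree on $[0,t_1]$, and hence everywhere.

If $\xi$ is unbounded, apply this result to the bounded horns $\Omega_t$, which gives $I_\Omega\le I$. For $E\subseteq\Omega$, the set $E\cap\{x<n\}$ lies in one of these horns and has perimeter at most $P(E)$. Letting $n\to\infty$ gives $I_\Omega\ge I$. ∎

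### 4.2. Matching the initial values.

*Proof that (iii) implies (ii) in Theorem 3.1.* We have $p(\lambda_0)=\lambda_0a+\pi/\lambda_0>G(a)$. By (3.1), there is a largest $\kappa<\lambda_0$ with $p(\kappa)=G(a)$. It satisfies

$$0\le p'(\kappa)=a-\frac\pi{\kappa^2}-\int_\kappa^{\lambda_0}T(w_0,s)\,ds .$$

Put $t_1=\pi/\kappa^2$ and $t_2=t_1+p'(\kappa)$. Define a continuous function $I$ on $[0,a]$ as follows:

- On $[0,t_1]$, let $I=2\sqrt{\pi t}$.
- On $[t_1,t_2]$, let $I'=\kappa$.
- On $[t_2,a]$, let $I'$ be the inverse of $\lambda\mapsto t_2+\int_\kappa^\lambda T(w_0,s)\,ds$.

Then $I'(a)=\lambda_0$, and

$$I(a)=\frac{2\pi}\kappa+\kappa\,p'(\kappa)+\int_\kappa^{\lambda_0}s\,T(w_0,s)\,ds=p(\kappa)=G(a).$$

Continue $I$ by $G$. After $t_1$, the width is successively $2/\kappa$, $w_0$, and $w_G$, so it is nonincreasing. Proposition 4.2 provides a horn with $I_\Omega=I$ on $[0,b)$. Intersecting with half-planes shows that $I_\Omega(b)\ge I(b-)$.

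Each tangent line to $G$ lies below $I_\Omega$ on $[t_1,b]$ by convexity. Its value at zero is at most $G(a)-\lambda_0a\le0$, so it also lies below the concave part of $I_\Omega$. Hence the convex envelope $I_\Omega^{\mathrm{TV}}$ equals $G$ on $[a,b)$. ∎

When the initial segment is the only straight piece, the theorem characterizes the entire profile.

**Corollary 4.3.** *Let $F:[0,b)\to\mathbb R$ be convex, equal to $ht$ on $[0,a]$, and strictly convex on $[a,b)$. Then $F$ is the TV profile of a region of area $b$ if and only if $F'(a+)=h$ and $F|_{[a,b)}$ satisfies (iii).*

*Proof.* A corner at $a$ would give $E_h=E_{\lambda_0}$ with $h<\lambda_0$. By (2.1), this set would have no free arcs, contradicting $\omega(\lambda_0)>0$. Conversely, the TV profile of the horn is convex, vanishes at zero, and has the tangent $ht$ at $a$. It therefore equals $ht$ on $[0,a]$. ∎

## 5. Limits of Profiles.

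A computed profile is only approximate, so it matters which restrictions survive in the limit. The answer depends on the number of holes.

### 5.1. Arbitrarily many holes.

Many small holes act like a cost per unit area. This mechanism is familiar from homogenization [4, 5], and perforated disks appear as Cheeger sets in [10]. Here it removes every restriction except the two known ones.

**Theorem 5.1.** *A function $F:[0,V)\to[0,\infty)$ is a pointwise limit of TV profiles of regions with areas tending to $V$ if and only if it is convex and $F(t)=ht$ on $[0,4\pi/h^2)$, for some $h>0$ with $4\pi/h^2\le V$.*

*Proof.* Every profile is linear up to the area of a Cheeger set, with slope equal to the Cheeger constant $h$ [6, Proposition 3.6]. That area is at least $4\pi/h^2$ by (2.2). Along a convergent sequence of profiles the slopes are bounded, so these properties pass to the limit.

For the converse, we may assume that $F$ is Lipschitz, by replacing it with a tangent line near $V$ and using a diagonal argument. Let $B$ be the disk of area $V$ centered at the origin. On $B$, define

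$$H(x)=F'(\pi|x|^2),\qquad z(x)=\frac{x}{\max(|x|,2/h)},\qquad m=H-\nabla\cdot z .$$

The function $m$ is bounded and nonnegative. Take a square grid of spacing $\delta$. From each grid square $Q\subset B$ with $\int_Qm>0$, remove the concentric closed disk of circumference $\int_Qm=O(\delta^2)$. Call the resulting region $\Omega_\delta$ and its TV profile $F_\delta$.

Let $B_\rho\subseteq B$ be a concentric disk of radius $\rho\ge2/h$. The area of $B_\rho\cap\Omega_\delta$ tends to $\pi\rho^2$, and its perimeter is at most

$$2\pi\rho+\int_{B_\rho}m+o(1)=F(\pi\rho^2)+o(1).$$

Using multiples of these indicators as competitors gives $\limsup F_\delta\le F$.

For the lower bound, define a Lipschitz vector field $y_\delta$. At distance $\rho$ from the center of a hole of radius $\epsilon$, it points toward that center and has length

$$\frac\rho\epsilon\quad(\rho\le\epsilon),\qquad\quad \frac\epsilon\rho\cdot\frac{\delta^2-4\rho^2}{\delta^2-4\epsilon^2}\quad(\epsilon\le\rho\le\delta/2).$$

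Elsewhere it vanishes. Then $|y_\delta|\le1$ and $y_\delta\to0$ in $L^1$. On each annulus, its divergence is constant with integral $\int_Qm$. Hence $\mathbb 1_{\Omega_\delta}\nabla\cdot y_\delta\to m$ weakly-$*$ in $L^\infty(B)$.

Fix $\lambda>0$, and let $E^\delta$ minimize $\Phi_\lambda$ in $\Omega_\delta$. Any sequence $\delta\to0$ has a subsequence along which $E^\delta\to E$ in $L^1$ and the perimeter measures converge to a measure $\nu$. Lower semicontinuity gives $\nu\ge|D\mathbb 1_E|$. Testing against $\varphi y_\delta$, for smooth $\varphi\ge0$, gives $\nu\ge m\mathbb 1_E\,dx$. These two lower bounds are mutually singular, so they add:

$$\lim P(E^\delta)\ge P(E)+\int_Em\ge\int_EH\ge F(|E|).$$

The second inequality uses $|z|\le1$, and the third uses that $H$ is radially nondecreasing. Thus $\limsup F_\delta^*\le F^*$, which implies $\liminf F_\delta\ge F$. ∎

### 5.2. Boundedly many holes.

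When the number of holes is bounded, the width condition persists. This is so even if the approximating profiles contain many straight segments.

**Theorem 5.2.** *Let $\Omega_k$ be regions whose areas and numbers of holes are bounded. Suppose their TV profiles $F_k$ converge pointwise on an open interval to a $C^2$ function $G$ with $G''>0$. Then $w_G$ is nonincreasing.*

*Proof.* On the range of $G'$, put $v=(G')^{-1}$ and $\omega=w_G\circ v$, and define $g_c$ using $G^*$. Then $\omega$ is continuous and $g_c''=T(\omega,\cdot)-T(c,\cdot)$. By strict convexity, $F_k^*\to G^*$ and the corresponding areas $v_k\to v$ pointwise on this range.

Suppose $\omega(\alpha_0)<\omega(\beta_0)$ with $\alpha_0<\beta_0$, and fix $n$. By continuity, $[\alpha_0,\beta_0]$ contains $n$ nonoverlapping intervals on each of which $\omega$ ends higher than it starts. Subdividing as in Proposition 3.5, we may assume that each satisfies (3.3), with its own value of $c$.

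On such an interval, $g_c''$ is negative at the left end and positive at the right end. So $g_c$ zigzags there by (Z). A zigzag involves only four strict inequalities, so for large $k$ the corresponding function for $\Omega_k$ zigzags too. By Lemma 3.4, each of the $n$ intervals contains a merging pair for $\Omega_k$. For large $n$, this contradicts Lemma B.2. ∎

## 6. Examples.

**Example 6.1 (Powers).** For $\alpha>1$, consider $F(t)=4t+\max(t-1,0)^\alpha$ on $[0,2)$. Every such curve is a limit of profiles, by Theorem 5.1. It is itself a profile exactly when $\alpha\ge2$.

Indeed, for $\alpha\ge2$ the derivative $F''$ is nondecreasing on $(1,2)$, so the width is nonincreasing by (2.4). Also, $p(\sqrt\pi)\le2\sqrt\pi+4A(w_0,4)\le2\sqrt\pi+\pi/8<4$, so Corollary 4.3 applies.

For $\alpha<2$, the width is positive and tends to zero as $t\downarrow1$, so it cannot be nonincreasing. By Theorem 5.2, approximating regions of bounded area must have numbers of holes tending to infinity.

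**Example 6.2 (Corners).** The experiments in [6, §5.1] suggest profiles made of straight pieces with isolated breakpoints. For a connected region, this cannot hold exactly. A corner at $t\in(0,|\Omega|)$ would give $E_\lambda=E_\mu$, of area $t$, for some $\lambda<\mu$. By (2.1), this set would be open and closed in $\Omega$.

**Example 6.3 (Shapes with the same profile).** It is asked in [6, §7] whether two shapes can share a profile. By Corollary 4.3, every region whose profile is strictly convex after its initial segment shares that profile with a horn.

The simplest case is visible in classical formulas. The unit square has $I_\Omega(t)=4-2\sqrt{(4-\pi)(1-t)}$ for $t\ge\pi/4$, so $\tan\theta-\theta=4-\pi$ is constant. Proposition 4.2 turns this curve into the convex hull of a disk and a point.

## 7. Discussion and Conclusion.

A curved piece of a TV profile can always be read as the filling of one narrowing passage, and (3.1) is the only constraint on how such a piece starts. Several questions remain open:

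- Theorem 3.1 does not say how several curved pieces and straight segments can be assembled into one profile. The width can increase across a segment, and we do not know the exact relation between this increase and the length of the segment.
- Our proof of necessity uses that there are finitely many boundary curves. We do not know whether the width condition holds for every measurable set.
- In higher dimensions, free boundaries need not be spherical, and it is unclear whether any analogue of (1.2) holds.

## Appendix A. Cutting along free arcs.

The Jordan–Schoenflies theorem and compactness give two properties of a region.

- **(R1)** Every $x\in\partial\Omega$ has arbitrarily small open neighborhoods $N$ with $N\cap\Omega$ connected. Every small circle centered at $x$ meets $\mathbb R^2\setminus\overline\Omega$.
- **(R2)** Given $\epsilon>0$, every crosscut $\sigma$ of sufficiently small diameter divides $\Omega$ into two open sets whose closures meet only in $\overline\sigma$. One of them, the *pocket*, has area less than $\epsilon$.

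**Lemma A.1.** *Let $\gamma$ be empty or a free arc of $E_\lambda$ with $\lambda<\mu$, and let $D$ be a component of $E_\mu\setminus\gamma$. Outside $\gamma$ and a finite set, every point of the plane has a neighborhood in which $D$ is either empty or equal to $E_\mu$.*

*Proof.* At points of $\Omega$ this follows from (M2), and outside $\overline\Omega$ it is trivial.

Apply (R2) with $\epsilon=4\pi/\mu^2$, and call a free arc of $E_\mu$ *short* if it is small enough for (R2). All but finitely many free arcs are short. If $Q$ is the pocket of a short arc, the closures of $E_\mu\cap Q$ and $E_\mu\setminus Q$ share at most two points, so their perimeters add. Minimality gives $\Phi_\mu(E_\mu\cap Q)\le0$, and then (2.2) gives $E_\mu\cap Q=\emptyset$.

Let $x\in\partial\Omega$ be an endpoint neither of $\gamma$ nor of an arc that is not short. By (R1), choose a neighborhood $N$ that misses these arcs and has $N\cap\Omega$ connected. Join any two points of $E_\mu\cap N$ by a path in $N\cap\Omega$. It meets finitely many free arcs of $E_\mu$, all of them short.

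Let $\sigma$ be the first one. The path ends outside the pocket of $\sigma$, so after its last meeting with $\sigma$ it reenters $E_\mu$. Replace the intervening portion by a path that follows $\sigma$ closely within $E_\mu\setminus\gamma$, and repeat. This shows that $E_\mu\cap N$ lies in one component of $E_\mu\setminus\gamma$. ∎

Taking $\gamma=\emptyset$, every component $D$ of $E_\mu$ satisfies $P(E_\mu)=P(D)+P(E_\mu\setminus D)$. Hence $\Phi_\mu(D)\le0$, and

$$(\mathrm A.1)\qquad |D|\ge4\pi/\mu^2 .$$

## Appendix B. Merges.

We first show that a merge requires a jump of $v$, that is, a straight segment in the profile.

**Lemma B.1.** *If $v$ is continuous on $[\lambda,\mu]$, then $(\lambda,\mu)$ does not merge.*

*Proof.* Put $W=E_\mu\setminus E_\lambda$. For $x\in W$, the sets $\{s:x\in E_s\}$ and $\{s:x\notin\overline{E_s}\}$ are disjoint and open in $[\lambda,\mu]$, by (M3). The first contains $\mu$ but not $\lambda$, so together they cannot cover the interval. With (2.1), this shows that $W$ is the disjoint union of the $\Gamma_s$ for $\lambda\le s<\mu$.

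By (M3), each free arc at level $s$ has a *continuation*, consisting of one free arc at each nearby level. The continuation is unique near $s$, and its arcs fill a neighborhood in $W$ of each point of the original arc. A *track* is a family of free arcs $\gamma_s$, indexed by an interval, that is locally a continuation. Two tracks agree on a relatively open set of levels.

*Claim: if two tracks on $[s_0,s_1]$ agree for $s>s_0$, they agree at $s_0$.*

Suppose they end at different arcs $\gamma$ and $\tilde\gamma$. The circles carrying $\gamma_s$ vary continuously. As $s\downarrow s_0$, they converge to a circle $C$ that carries both $\gamma$ and $\tilde\gamma$. Choose nonantipodal points $x\in\gamma$ and $\tilde x\in\tilde\gamma$, and let $\sigma$ be the shorter arc of $C$ between them.

Since $\gamma_s$ is at most a semicircle, for $s$ near $s_0$ it contains a radial graph $\sigma_s$ over $\sigma$. These graphs are disjoint, vary continuously, converge to $\sigma$, and lie outside $C$ over $x$. They therefore move strictly outward as $s$ increases, and fill an outer collar of $\sigma$ contained in $\Omega$. By (2.1), $E_s$ occupies exactly the part of this collar between $\sigma$ and $\sigma_s$.

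If $\sigma\subset\Omega$, then $\sigma\subset\Gamma_{s_0}$ by (M3), and so $\gamma=\tilde\gamma$. Hence some interior point $y$ of $\sigma$ lies on $\partial\Omega$. Let $B$ be a disk about $y$ of small radius $\rho$, and let $d_s\to0$ be the height of $\sigma_s$ over $y$.

Consider a circle about $y$ with radius in $(d_s,\rho)$. In cyclic order, it passes through four open sets:

1. the collar beyond $\sigma_s$, which is outside $E_s$;
2. the collar below $\sigma_s$, which is inside $E_s$;
3. the exterior of $\Omega$, by (R1);
4. the collar below $\sigma_s$ again.

Slicing by these circles shows that the perimeter of $E_s$ in $B$ is at least $4(\rho-d_s)$. Comparing $E_s$ with $E_s\setminus B$ shows that it is at most $\mathcal H^1(\partial B\cap\overline{E_s})+s\pi\rho^2$. Less than half of $\partial B$ lies inside $C$. Letting $s\downarrow s_0$, we obtain

$$4\rho\le\pi\rho+s_0\pi\rho^2,$$

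which fails for small $\rho$. This proves the claim.

It follows that each free arc in $W$ has a unique maximal track running downward from it. Label the arc by the free arc of $E_\lambda$ that this track reaches, or by $0$ if the track does not reach level $\lambda$. The label is constant along continuations, so it is locally constant on $W$. A component of $E_\mu\setminus\overline{E_\lambda}$, together with the arcs bordering it, is a connected subset of $W$. Each free arc of $E_\lambda$ is its own label, so at most one of them borders that component. ∎

Without any continuity assumption, topology limits the number of merges.

**Lemma B.2.** *Suppose $\Omega$ has $N$ holes, and let $\lambda_1<\mu_1\le\dots\le\lambda_n<\mu_n\le\beta$. If every pair $(\lambda_j,\mu_j)$ merges, then $n\le N+\beta^2|\Omega|/4\pi$.*

*Proof.* In the nested sequence $\emptyset,E_{\lambda_1},E_{\mu_1},\dots,E_{\mu_n}$, call a component *new* if it misses the preceding set. New components are pairwise disjoint, so (A.1) bounds their number by $\beta^2|\Omega|/4\pi$. The number of steps at which two existing components are joined is no larger.

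For every other merging pair, the two arcs bound the same component of $E_{\lambda_j}$. There is then a loop in $E_{\mu_j}$ that crosses each of them exactly once. Loops from earlier pairs lie in $E_{\lambda_j}$ and miss both arcs. Intersection numbers modulo $2$ show that these loops are independent in $H_1(\Omega;\mathbb Z/2)$, so there are at most $N$ of them. ∎
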